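\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\title{\bf Balanced Representation over Time:\\ Deferred Acceptance with Optimal Carry-Forward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balanced representation, introduced by Sun and Yokoo, asks a school to admit similar fractions of its applicants from all combinations of types. Their choice function is not substitutable, so the guarantees of deferred acceptance do not apply to it. We overcome this obstacle when a new cohort is matched every year and seats are counted cumulatively. Let each school have any non-wasteful, maximally diverse admissions policy, substitutable or not. Our mechanism is, in every year, strategy-proof, non-wasteful, maximally diverse, priority-respecting within groups, and stable for that year's choice functions. At a school with $q$ seats and $k$ groups, each group's cumulative intake stays within $(k-1)(q+1)/2$ of what the policy prescribes for the realized applicant pools. The bound does not depend on the number of years, schools or students.

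The constant is exactly optimal. For fractional balanced representation with sufficiently many schools, no non-wasteful mechanism that respects priorities within groups does better, even if it is manipulable. We characterize all achievable group-by-group guarantees. With a larger constant, a second mechanism also preserves each group's distribution of admitted grades or improves on it, when there are finitely many grades. Finally, among downward-closed constraints on group counts, every policy can be tracked exactly when the constraint is a matroid.
\end{abstract}

\section{Introduction}

Centralized admissions systems in India, Chile and Brazil reserve seats for students of particular types, and a student may have several types. Under the one-to-one convention she occupies a single reserved seat. The smart reserves of S\"onmez and Yenmez~\cite{SoYe} and their multi-rank extension by Aziz and Sun~\cite{AzSu} fill these seats as well as possible and can be used inside deferred acceptance (DA).

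Sun and Yokoo~\cite{SuYo} observed that such rules can shut out an entire \emph{group}, that is, a combination of types. They proposed \emph{balanced representation}: subject to the reserves, maximize the smallest fraction of any group's applicants that is admitted. They solved the problem for one school and showed that their choice function is not substitutable. The cause is inherent in the goal. Even a weak applicant enlarges her group's share, and so may help a student who would otherwise be rejected. With several schools the difficulty is circular, because who applies to a school depends on who is rejected elsewhere.

The tension between diversity and substitutability is a general one~\cite{EcYe}, and the usual response is to restrict the policy. Within one year some sacrifice is unavoidable. There are markets in which every non-wasteful matching that respects priorities within groups misses a balanced share by nearly half of a school's capacity (Lemma~\ref{lem:switch}).

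Admissions, however, take place every year, and a group that receives too few seats can be compensated later. We ask whether this can be done while keeping the guarantees of DA for every cohort. The school has to commit to its rule before students report. The group it owes may not apply, the reserves may block repayment, and the attempt to repay changes the applicant pools of all schools. We make no statistical assumption on the cohorts. Our results are as follows.

First, DA can track \emph{every} non-wasteful, maximally diverse policy, including that of Sun and Yokoo. Each school keeps one number per group and uses these numbers to build a substitutable choice function. With $q$ seats and $k$ groups, no group's cumulative error exceeds $(k-1)(q+1)/2$. Given forecasts of the shares, $q$ is replaced by the spread of the forecast errors (Theorem~\ref{thm:upper}).

Second, we determine exactly what can be promised. For fractional balanced representation, caps $\beta_u$ on the cumulative shortfalls of the groups $u$ can be guaranteed in all markets if and only if
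\begin{equation}\label{eq:frontier}
\sum_{u\in A}\beta_u\ \ge\ (q+1)\binom{|A|}{2}\qquad\text{for every set $A$ of groups.}
\end{equation}
Necessity holds for all non-wasteful mechanisms that respect priorities within groups (Theorem~\ref{thm:lower}). In the worst case, therefore, strategy-proofness and polynomial running time cost nothing. Over $T\ge2$ years the optimal error has order $q\min\{k,T^{1/3}\}$ (Theorem~\ref{thm:cube}).

Third, compensation need not cost merit. If there are finitely many grades, a second mechanism admits, from every group and above every grade, at least as many students as the policy does, up to an additive constant. A variant is immune to concealment of types and protects every set of groups that is closed under adding types. No deterministic mechanism with its yearly properties can always protect any other set (Theorems~\ref{thm:claims} and~\ref{thm:conceal}).

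Fourth, the objective may be arbitrary, but constraints that must hold each year may not. If ranked quotas are replaced by a downward-closed constraint on group counts, all policies can be tracked if and only if the constraint is a matroid (Theorem~\ref{thm:matroid}).

\section{Related Work}

Echenique and Yenmez~\cite{EcYe} characterize diversity rules that are substitutable. Kojima, Tamura and Yokoo~\cite{KTY} obtain strategy-proof mechanisms from discrete concavity, and Echenique, Mekonnen and Yenmez~\cite{EMY} ask which distributional objectives can be embedded in a matching mechanism. Our yearly choice functions belong to this tradition, while the policies they track need not. Without substitutability, stable outcomes exist in continuum economies~\cite{CKK} and under approximate proportionality constraints~\cite{NgVo}. These results concern a single cohort. Incentives to conceal types are studied in~\cite{AyBo,SoYe}.

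Carrying reservations forward is established practice in India. Evren and Khanna~\cite{EvKh} study it as the cumulative rounding of prescribed fractions. Puranik et al.~\cite{PGMP} study long-term fairness of several institutions under a specified model of how applicant pools evolve. Our targets are instead determined by the matching itself, and students are strategic.

Steering by accumulated error goes back to Blackwell~\cite{Bl}. The technically closest work is on the \emph{carpool problem} of Fagin and Williams~\cite{FaWi}, in which one of each day's participants must drive. Ajtai et al.~\cite{Aj} and Coppersmith et al.~\cite{Co} analyze its greedy rule and give lower bounds. Bansal et al.~\cite{BPSS} recently proved the tight order $\min\{k,T^{1/3}\}$; see also Lei~\cite{Lei}. We borrow two arguments from this literature: comparing an extremal set with the sets obtained by adding or deleting an element, and forcing large errors by repeatedly separating two close accounts. Theorem~\ref{thm:cube} is the analogue of their cube-root theorem in our setting. Arndt, Moseley and Pruhs~\cite{AMP} study a related tracking problem for a matroid. A carpool scheduler sees the participants and their shares before it acts. A school acts first, and its pool and shares then respond to what all schools do.

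Our second mechanism cancels cycles of claims, in the spirit of the envy-cycle elimination of Lipton et al.~\cite{LMMS}.

\section{Model}

There is a finite set $\Theta$ of types, a set $U\subseteq 2^\Theta$ of $k\ge2$ \emph{groups}, and a finite set $C$ of schools. Each year, school $c$ offers $q_c\ge1$ seats and has ranked quotas $\eta_c$, where $\eta_{c,\theta}^j$ is the quota of rank $j$ for type $\theta$. Smaller ranks are more important. A school has \emph{no reserves} if all its quotas are zero. We omit the index $c$ when the school is clear.

In each year $t=1,2,\dots$ a finite \emph{cohort} of new students arrives. Each student belongs to one group and strictly ranks the schools that she finds acceptable. Each school has a strict priority order $\succ_c$ over the cohort and finds all students acceptable. A student takes part in one year only. Cohorts are arbitrary and may depend on earlier outcomes.

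A \emph{matching} $\mu$ assigns each student to at most one acceptable school, within capacities. The set $\mu(c)$ is the \emph{class} of $c$. A \emph{mechanism} chooses each year's matching from the history and the current cohort.

\begin{definition}[Applicant Pool]
The \emph{pool} $X_c(\mu)$ consists of the students who find $c$ acceptable and are not assigned to a school they prefer to $c$. Members of $X_c(\mu)\setminus\mu(c)$ are \emph{rejected} by $c$.
\end{definition}

Under DA, the pool is the set of students who propose to $c$ at some point. We write $X_u$ for the members of group $u$ in $X$, and $Y+s$, $Y-s$ for adding and removing an element. For a vector $z$, let $z(A)=\sum_{a\in A}z_a$.

\section{Graph Structure}

Fix a school. Its \emph{ranked reservation graph}~\cite{AzSu,SuYo} has $\eta_\theta^j$ seats of rank $j$ adjacent to the students with type $\theta$, and $q$ general seats of the last rank $r$ adjacent to everyone. Give a seat of rank $j$ the weight $(q+1)^{r-j}$. For a set $Y$ of at most $q$ students, let $f(Y)$ be the largest weight of a matching in this graph that covers exactly the students $Y$. The weights compare matchings lexicographically by their numbers of seats of each rank. The integer $f(Y)$ depends only on the counts $|Y_u|$.

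\begin{definition}[Admissible Class]
A set $Y\subseteq X$ is \emph{admissible} for $X$ if $|Y|=\min\{q,|X|\}$ (\emph{non-wastefulness}) and $Y$ maximizes $f$ among subsets of $X$ of that size (\emph{maximal diversity}).
\end{definition}

For a strict order $\rhd$, let $G(X,\rhd)$ be the admissible class that is lexicographically best under $\rhd$. This is the smart reserves choice of~\cite{AzSu}, which can be computed in polynomial time by weighted matching. A choice function is \emph{substitutable} if a student rejected from a set is rejected from all its supersets. The next lemma is known; we prove it for completeness.

\begin{lemma}\label{lem:greedy}
The admissible classes for $X$ are the bases of a matroid. For a fixed order $\rhd$, the function $G(\cdot,\rhd)$ is substitutable and selects an initial segment of each group.
\end{lemma}

\begin{proof}
We first show that if $|Y|=|Y'|=q$ and $s\in Y\setminus Y'$, then some $s'\in Y'\setminus Y$ satisfies
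\begin{equation}\label{eq:exchange}
f(Y)+f(Y')\le f(Y-s+s')+f(Y'+s-s').
\end{equation}
Take optimal matchings $M,M'$ for $Y,Y'$, and let $P$ be the path of $M\triangle M'$ that starts at $s$. If $P$ has even length, it ends at a student $s'\in Y'\setminus Y$. Otherwise $P$ has one more edge of $M$ than of $M'$. As $|M|=|M'|$, another component $P'$ is then a path with one more edge of $M'$. One end of $P'$ is a seat and the other is a student $s'\in Y'\setminus Y$. Exchange the edges of $M$ and $M'$ on $P$, and on $P'$ in the second case. The new matchings cover $Y-s+s'$ and $Y'+s-s'$ and have the same total weight, which proves~\eqref{eq:exchange}.

If $|X|\le q$, then $X$ is the only admissible class and nobody is rejected. Otherwise, \eqref{eq:exchange} applied to two admissible classes gives the base exchange axiom.

Let $X\subseteq X'$ with $|X|>q$, and put $F(Y)=f(Y)+\sum_{s\in Y}2^{-i(s)}$, where $i(s)\ge1$ is the position of $s$ in $X'$ under $\rhd$. Then $Y=G(X',\rhd)$ and $Y'=G(X,\rhd)$ are the unique maximizers of $F$ among the $q$-subsets of $X'$ and of $X$. The function $F$ also satisfies~\eqref{eq:exchange}. If some $s\in X$ lay in $Y\setminus Y'$, we would have both $F(Y-s+s')<F(Y)$ and $F(Y'+s-s')<F(Y')$, a contradiction. This proves substitutability. Finally, exchanging two members of one group preserves admissibility, so the selection from each group is an initial segment.
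\end{proof}

The following lemma compares $G$ with all other ways of selecting from the same pool. Since it holds for every pool, we will never need to predict which pool DA produces.

\begin{lemma}[Transfers]\label{lem:transfer}
Partition $X$ into \emph{cells}, each contained in a group. Let $x_a$ be the number of members of cell $a$ in $G(X,\rhd)$, and let $y_a$ be their expected number under any lottery over admissible classes. There are numbers $\tau_{ab}\ge0$, for cells $a\ne b$, such that
\begin{enumerate}
\item[(a)] $y_a-x_a=\sum_b(\tau_{ab}-\tau_{ba})$ and $\sum_b\tau_{ab}\le y_a$ for all $a$;
\item[(b)] if $\tau_{ab}>0$, then $G(X,\rhd)$ rejects a member of $a$ and admits a member of $b$, and every admitted member of $b$ precedes every rejected member of $a$ in $\rhd$.
\end{enumerate}
\end{lemma}

\begin{proof}
By averaging, it suffices to treat a single admissible class $Y'$. Let $Y=G(X,\rhd)$. For two bases $Y,Y'$ of a matroid there is a bijection $\pi:Y'\setminus Y\to Y\setminus Y'$ such that each $Y-\pi(s)+s$ is a base (Brualdi~\cite{Br}). Let $\tau_{ab}$ count the students $s\in a$ with $\pi(s)\in b$. This gives (a). If $\tau_{ab}>0$, take any rejected $s\in a$ and any admitted $s'\in b$. The set $Y-s'+s$ has the same group counts as an admissible class, so it is admissible. Since $Y$ is lexicographically best, $s'\rhd s$.
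\end{proof}

\section{Desirable Properties of a Mechanism}

We begin with the requirements for a single year.

\begin{definition}[Properness]
A matching $\mu$ is \emph{proper} if, at every school $c$, the class $\mu(c)$ is admissible for $X_c(\mu)$ and no rejected student has higher priority than an admitted student of her own group. A mechanism is proper if all its matchings are.
\end{definition}

A mechanism is \emph{strategy-proof} if, after any history, no student gains by misreporting her preferences. Given choice functions $Ch_c$, a matching is \emph{stable} if $Ch_c(\mu(c))=\mu(c)$ for all $c$ and no student $s$ who prefers $c$ to her assignment belongs to $Ch_c(\mu(c)+s)$. A choice function is \emph{size monotone} if $X\subseteq X'$ implies $|Ch(X)|\le|Ch(X')|$.

\begin{fact}[Hatfield and Milgrom~\cite{HaMi}; see also~\cite{AySo}]\label{fact:DA}
If all choice functions are substitutable and size monotone, then student-proposing DA is strategy-proof and returns a stable matching, and all stable matchings match the same set of students.
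\end{fact}

Under the same assumptions the outcome of DA satisfies
\begin{equation}\label{eq:pool}
\mu(c)=Ch_c(X_c(\mu)).
\end{equation}
Indeed, substitutability gives $Ch_c(X_c(\mu))\subseteq\mu(c)$. Size monotonicity gives equality, because $\mu(c)$ was chosen from a subset of the pool.

We next describe what the school would like to do.

\begin{definition}[Policy and Shortfall]
A \emph{policy} assigns to each pool a lottery over its admissible classes. It may depend on priorities, on the year and on the history. In year $t$, let $x_u^t$ be the number of students of group $u$ admitted by the school. The \emph{entitlement} $y_u^t$ is the expected number that the policy selects from that year's pool $X^t$. The \emph{shortfall} of $u$ after $T$ years is
\[
w_u^T=\sum_{t=1}^T(y_u^t-x_u^t).
\]
A mechanism \emph{guarantees} $\beta\in\mathbb R^U_{\ge0}$ at the school if $w_u^T\le\beta_u$ for all $u$, all $T$ and all sequences of cohorts.
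\end{definition}

For a proper mechanism, $w^T(U)=0$. Two policies are of special interest. The \emph{Sun--Yokoo policy} selects an admissible class $Y$ maximizing $\min_u|Y_u|/|X_u|$, over the groups present, and resolves ties by priority~\cite{SuYo}. The \emph{fractional balanced policy} selects a lottery maximizing $\min_u y_u/|X_u|$. Its optimal ratio is at least as large. If there are no reserves and $|X|\ge q$, it gives
\[
y_u=q\,|X_u|/|X|,
\]
because the ratios have weighted average $q/|X|$ and the uniform lottery makes them equal.

\section{Design of Choice Function}

Simply giving seats to the groups that are behind could violate the reserves. Algorithm~\ref{alg:choice} uses the shortfalls only to order the applicants, and leaves the selection to $G$. Its parameters are the desired caps $\beta$, the current shortfalls $w$, and a forecast $\hat y\in\mathbb R^U$ of the entitlements. The forecast is arbitrary and may be zero.

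\begin{algorithm}[htb]
\caption{Ledger Choice Function}\label{alg:choice}
\begin{algorithmic}[1]
\REQUIRE A set $X$ of students, a priority order $\succ$, and vectors $\beta,w,\hat y$
\STATE Give the $j$th highest-priority member of $X_u$ the \emph{ticket} $(u,j)$.
\STATE Order the tickets by increasing \emph{key} $\beta_u-w_u-\hat y_u+j$, breaking ties by a fixed order of the groups.
\STATE Let $\rhd_X$ order the students as their tickets are ordered.
\RETURN $G(X,\rhd_X)$
\end{algorithmic}
\end{algorithm}

\begin{example}
Let $q=4$, with two groups, no reserves, equal caps and zero forecasts. Suppose that the groups send $12$ and $4$ applicants each year, so that the balanced entitlements are $(3,1)$. In year~1 the school admits $(2,2)$ and records $w=(1,-1)$. Up to a common constant, the keys become $0,1,2,3,\dots$ and $2,3,\dots$, and the school admits $(3,1)$ from then on. If the pool switches to $4$ and $12$ applicants, the school admits $(3,1)$ once more, records $w=(-1,1)$, and then admits $(1,3)$.
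\end{example}

The order $\rhd_X$ changes with $X$, so substitutability needs an argument.

\begin{theorem}\label{thm:choice}
For all parameters, the ledger choice function is substitutable and size monotone. It returns an admissible class consisting of the highest-priority members of each group.
\end{theorem}

\begin{proof}
Regard ticket $(u,j)$ as a student of group $u$, and let $K(X)$ be the set of tickets issued to $X$. The order $\rhd$ on tickets does not depend on $X$, and the chosen students are the holders of $G(K(X),\rhd)$. By Lemma~\ref{lem:greedy}, the chosen tickets form an initial segment of each group. The class is admissible and has size $\min\{q,|X|\}$.

Suppose that $s$ holds $(u,j)$ and is rejected from $X$, and let $X\subseteq X'$. As $K(X)\subseteq K(X')$, Lemma~\ref{lem:greedy} shows that $(u,j)$ is rejected from $K(X')$. In $X'$ the student holds a ticket $(u,j')$ with $j'\ge j$, which is therefore rejected too.
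\end{proof}

\section{Multiple Schools}

In Algorithm~\ref{alg:ledger}, each school updates its own ledger, and the clearinghouse runs ordinary DA.

\begin{algorithm}[htb]
\caption{Ledger Deferred Acceptance}\label{alg:ledger}
\begin{algorithmic}[1]
\STATE Each school fixes $\beta$ and sets $w^0=0$.
\FOR{$t=1,2,\dots$}
\STATE Before preferences are reported, each school announces Algorithm~\ref{alg:choice} with $\beta$, $w^{t-1}$ and a forecast $\hat y^t$.
\STATE Run student-proposing DA with these choice functions.
\STATE Each school evaluates its policy on its pool and sets $w^t=w^{t-1}+y^t-x^t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Tracking an Arbitrary Policy}

\begin{theorem}\label{thm:upper}
For any schools and policies, Ledger DA is proper and strategy-proof, and each matching is stable for that year's choice functions. For rational data it runs in polynomial time, apart from one evaluation of each policy per year.

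Fix a school and suppose that $(y_u^t-\hat y_u^t)-(y_v^t-\hat y_v^t)\le\varepsilon$ for all $u,v,t$. With zero forecasts this holds for $\varepsilon=q$. Put $\gamma=\varepsilon+1$.
\begin{enumerate}
\item[(i)] If $\beta(A)\ge\gamma\binom{|A|}2$ for all $A\subseteq U$, then $w_u^t\le\beta_u$ for all $u$ and $t$.
\item[(ii)] If all $\beta_u$ are equal, then $|w^t(A)|\le\gamma|A|(k-|A|)/2$ for all $A\subseteq U$ and all $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Yearly properties.} The choice functions do not depend on current preference reports. The claims follow from Theorem~\ref{thm:choice}, Fact~\ref{fact:DA} and~\eqref{eq:pool}.

\textbf{Transfers between groups.} Put $p^t=\beta-w^t$, so that $p^t=p^{t-1}+x^t-y^t$. By~\eqref{eq:pool}, Lemma~\ref{lem:transfer} applies to the pool of year $t$, with the groups as cells. If $\tau^t_{uv}>0$, the last admitted ticket $(v,x_v^t)$ of $v$ precedes the first rejected ticket $(u,x_u^t+1)$ of $u$. Hence
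\[
p_v^{t-1}-\hat y_v^t+x_v^t\le p_u^{t-1}-\hat y_u^t+x_u^t+1.
\]
Substituting $p^{t-1}+x^t=p^t+y^t$ gives
\begin{equation}\label{eq:gap}
\tau^t_{uv}>0\quad\Longrightarrow\quad p_v^t-p_u^t\le\gamma.
\end{equation}

\textbf{Part (i).} We prove by induction on $t$ that
\begin{equation}\label{eq:invariant}
p^t(A)\ge\gamma\binom{|A|}2\qquad\text{for all }A\subseteq U.
\end{equation}
For $t=0$ this is the hypothesis. Suppose that it first fails in year $t$. Among the sets minimizing $p^t(A)-\gamma\binom{|A|}2$, take an inclusion-minimal one. Comparing $A$ with $A-u$ and $A+v$ shows that
\[
p_u^t<\gamma(|A|-1)\quad(u\in A),\qquad p_v^t\ge\gamma|A|\quad(v\notin A).
\]
By~\eqref{eq:gap}, $\tau^t_{uv}=0$ whenever $u\in A$ and $v\notin A$. Lemma~\ref{lem:transfer}(a) now gives $y^t(A)\le x^t(A)$. Thus $p^t(A)\ge p^{t-1}(A)\ge\gamma\binom{|A|}2$, a contradiction. Taking singletons in~\eqref{eq:invariant} proves (i).

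\textbf{Part (ii).} Adding a constant to all caps does not change the mechanism, so we may take $\beta_u=\gamma(k-1)/2$. The hypothesis of (i) holds, and~\eqref{eq:invariant} becomes $w^t(A)\le\gamma|A|(k-|A|)/2$. The other direction follows from $w^t(A)=-w^t(U\setminus A)$.
\end{proof}

For either balanced policy, let $\alpha^t$ be the optimal minimum selection ratio in the pool $X^t$. With equal caps and zero forecasts, every group at every school satisfies
\[
\sum_{t\le T}x_u^t\ \ge\ \sum_{t\le T}\alpha^t|X_u^t|-\frac{(k-1)(q+1)}2\qquad\text{for all }T.
\]

\subsection{Optimality among All Proper Mechanisms}

Ledger DA fixes its choice functions before seeing preferences. One might expect a mechanism that inspects the preferences first to do better. The next lemma shows why it cannot: the market can react to the school's decision within the same year.

In this subsection, $c$ has capacity $q$ and no reserves. There are $2L$ further schools, each with one seat and no reserves.

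\begin{lemma}[Switch]\label{lem:switch}
For any distinct groups $u,v$ and any integer $h$, there is a cohort from these two groups such that, in every proper matching, the pool $X$ and intake $x$ of $c$ satisfy
\[
(|X_u|,|X_v|)=\begin{cases}(q+L,\ q)&\text{if }x_u<h,\\ (q,\ q+L)&\text{if }x_u\ge h.\end{cases}
\]
\end{lemma}

\begin{proof}
If $h\le0$ or $h>q$, only one case can occur, and we use students who list only $c$. Let $1\le h\le q$. Students $s_1,\dots,s_q$ of group $u$ and $s'_1,\dots,s'_q$ of group $v$ rank $c$ first. Within each group, $c$ ranks them in index order and above all other students. They are always in its pool, so a proper class consists of $s_1,\dots,s_{x_u}$ and $s'_1,\dots,s'_{q-x_u}$. Hence $s_h$ is rejected exactly when $x_u<h$, and $s'_{q+1-h}$ is rejected exactly when $x_u\ge h$. The other $2q-2$ of these students list only $c$.

Take $L$ of the small schools, $e_1,\dots,e_L$. Student $z_0=s_h$ has the list $c,e_1$. Add students $z_1,\dots,z_L$ of group $u$, where $z_i$ has the list $e_i,c,e_{i+1}$, with the last entry omitted for $i=L$. School $e_i$ ranks $z_{i-1}$ above $z_i$.

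If $z_{i-1}$ is not in the pool of $e_i$, non-wastefulness assigns $z_i$ to $e_i$, and she is in no other pool. If $z_{i-1}$ is in that pool, then $z_i$ cannot have its only seat. She cannot be admitted to $c$ either, so she is in the pools of all schools on her list. Also, $z_0$ is in the pool of $e_1$ exactly when $c$ rejects her. By induction, all of $z_1,\dots,z_L$ are in the pool of $c$ if $x_u<h$, and none is otherwise.

Attach the same construction, in group $v$ and on the other $L$ schools, to $s'_{q+1-h}$.
\end{proof}

Fix $\delta>0$ and take $L\ge\max\{q^2,q^2/\delta\}$. Under the fractional balanced policy, the smaller group in Lemma~\ref{lem:switch} is entitled to $q^2/(2q+L)\le\delta$ seats. For $h=\lceil q/2\rceil$, every proper matching thus leaves some group at least $q/2-\delta$ seats short in that year.

\begin{lemma}[Separation]\label{lem:separate}
Fix a proper mechanism, a history, a vector $\beta$ and distinct groups $u,v$. Write $p=\beta-w$ at school $c$. Without changing $p_u+p_v$ or any other coordinate of $p$, suitable cohorts force
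\begin{enumerate}
\item[(a)] $|p_u-p_v|\ge q+1-4\delta$ after two years, under the fractional balanced policy;
\item[(b)] $|p_u-p_v|\ge q-2$ after one year, under the Sun--Yokoo policy with $q\ge3$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use only groups $u$ and $v$, which preserves the stated quantities. Each year then adds $x_u-y_u$ to $\Delta=(p_u-p_v)/2$.

(a) In the first year, all students list only $c$. By choosing their numbers we can make $y_u$ any rational number in $[0,q]$. Choose it so that $\Delta-y_u-(q+1)/2$ is within $\delta$ of an integer. Since $x_u$ is an integer, after this year
\[
\Delta=(q+1)/2-h+\xi\qquad\text{for some integer $h$ and some }|\xi|\le\delta.
\]
In the second year use Lemma~\ref{lem:switch} with this $h$. If $x_u\ge h$, then $y_u\le\delta$, and $\Delta$ becomes at least $(q+1)/2-2\delta$. If $x_u\le h-1$, then $y_u\ge q-\delta$, and $\Delta$ becomes at most $-(q+1)/2+2\delta$.

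(b) Use Lemma~\ref{lem:switch} with $h=\lceil q/2-\Delta\rceil$. As $L\ge q^2$, the minimum ratio is maximized only by giving one seat to the smaller group. If $x_u\ge h$, then $y_u=1$, and $\Delta$ becomes at least $q/2-1$. Otherwise $x_u<q/2-\Delta$ and $y_u=q-1$, and $\Delta$ becomes less than $1-q/2$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $c$ have no reserves and follow the fractional balanced policy. If $\beta\ge0$ violates~\eqref{eq:frontier}, then for sufficiently large $L$ no proper mechanism guarantees $\beta$ at $c$. For the Sun--Yokoo policy with $q\ge3$, the same holds with $q-2$ in place of $q+1$ in~\eqref{eq:frontier}.
\end{theorem}

\begin{proof}
Let $\gamma$ be $q+1$ or $q-2$, respectively. Choose $A$ and $\delta>0$ with $\beta(A)<(\gamma-5\delta)\binom{|A|}2$, and choose $L$ as above. Note that $\gamma-5\delta>0$. Suppose that a proper mechanism guarantees $\beta$, so that $p=\beta-w$ is always nonnegative.

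As long as two groups $u,v\in A$ satisfy $|p_u-p_v|\le\gamma-5\delta$, apply Lemma~\ref{lem:separate} to them. This keeps $p(A)=\beta(A)$ and raises $\sum_{u\in A}p_u^2$ by at least
\[
\tfrac12\bigl((\gamma-4\delta)^2-(\gamma-5\delta)^2\bigr)>0.
\]
The sum is at most $\beta(A)^2$, so the process stops. The numbers $p_u$, $u\in A$, are then nonnegative and pairwise more than $\gamma-5\delta$ apart. The $i$th smallest is at least $(i-1)(\gamma-5\delta)$. Hence $\beta(A)=p(A)\ge(\gamma-5\delta)\binom{|A|}2$, a contradiction.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} establish the characterization~\eqref{eq:frontier}. In particular, the least common cap is exactly $(k-1)(q+1)/2$. For the Sun--Yokoo policy with $q\ge3$, it lies between $(k-1)(q-2)/2$ and that value. Unequal caps are also available: with caps $0,q+1,\dots,(k-1)(q+1)$, a designated group is never behind. The lower bound applies to each realization of a randomized proper mechanism, since cohorts may depend on earlier outcomes.

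\subsection{Many Groups}

The number of groups can be exponential in the number of types. The same mechanism has a second bound that does not involve $k$.

\begin{theorem}\label{thm:cube}
For any policy, Ledger DA with equal caps and zero forecasts satisfies
\[
\max_{t\le T}\max_u|w_u^t|\le(q+1)\min\{(k-1)/2,\ (6T)^{1/3}\}.
\]
For the fractional balanced policy in the market of Theorem~\ref{thm:lower}, with $L$ large and $T\ge2$, every proper mechanism can be forced to make the left side at least $(q+1)\min\{k,T^{1/3}\}/8$.
\end{theorem}

\begin{proof}
Let $\gamma=q+1$.

\textbf{Upper bound.} The first term comes from Theorem~\ref{thm:upper}. With equal caps, \eqref{eq:gap} says that $\tau^t_{uv}>0$ implies $w_u^t-w_v^t\le\gamma$. Also $\sum_{u,v}\tau^t_{uv}\le q$. Both facts persist when we negate $w$ and transpose $\tau$, so it suffices to bound $M=\max_{t\le T}\max_uw_u^t$.

Let $H(i)\ge0$ be the maximum of $w^t(A)$ over $0\le t\le T$ and $|A|=i$. We claim that
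\[
H(i+1)+H(i-1)\ge2H(i)-\gamma\qquad(0<i<k).
\]
This is clear if $H(i)=0$. Otherwise take a maximizing pair $(t,A)$ with $t$ earliest. Then $w^t(A)>w^{t-1}(A)$, so $\tau^t_{uv}>0$ for some $u\in A$ and $v\notin A$. Thus $w^t(A+v)+w^t(A-u)\ge2H(i)-\gamma$, as claimed. From $H(0)=0$ and $H(1)=M$ we get $H(i)\ge\sum_{j=0}^{i-1}(M-j\gamma)$ for $i\le k$.

For $0\le z<M$ put $\Phi_t(z)=\sum_u\max\{w_u^t-z,0\}$. Take $i=\lceil(M-z)/\gamma\rceil$, which is at most $k$ by the first term. Then
\[
\max_{t\le T}\Phi_t(z)\ge H(i)-iz\ge\sum_{j=0}^{i-1}(M-z-j\gamma)\ge\frac{(M-z)^2}{2\gamma}.
\]
On the other hand, $\Phi_0(z)=0$, and with $A=\{u:w_u^t>z\}$,
\[
\Phi_t(z)-\Phi_{t-1}(z)\le w^t(A)-w^{t-1}(A)\le R_t(z):=\sum_{u,v}\tau^t_{uv}\,\mathbf 1[w_v^t\le z<w_u^t].
\]
Each $R_t$ is nonnegative and has integral at most $q\gamma$. Integrating $(M-z)^2/(2\gamma)\le\sum_{t\le T}R_t(z)$ over $[0,M)$ gives $M^3\le6Tq\gamma^2\le 6T\gamma^3$.

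\textbf{Lower bound.} Let $m=\min\{k,T^{1/3}\}/8$. Use Lemma~\ref{lem:separate}(a) with $\beta=0$ and $\delta=\gamma/40$, so that it separates two shortfalls by $0.9\gamma$. If $m\le0.45$, one application suffices. Otherwise use only $j=\lfloor8m\rfloor\ge3$ groups, and suppose that $|w_u^t|<m\gamma$ throughout. Two of these groups always have shortfalls within $2m\gamma/(j-1)\le\gamma/2$ of each other. Separating them raises $\sum_uw_u^2$ by at least $0.28\gamma^2$. After $\lfloor T/2\rfloor\ge T/3$ applications the sum exceeds $0.09\,T\gamma^2$. But it is less than $jm^2\gamma^2\le T\gamma^2/64$, a contradiction.
\end{proof}

\section{Merit and Disclosure of Types}

Two concerns remain. A group might be repaid in years when its applicants are weak, so that the right number of students is admitted with lower merit. Also, a student might hide a type in order to join a group that is owed seats. One construction addresses both.

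Suppose that a school gives each student one of $\ell$ \emph{grades}, with a higher grade implying higher priority. A cell is now a pair $(u,g)$ of a group and a grade, and there are $N=k\ell$ cells. Intakes, entitlements and shortfalls of cells are defined as for groups. We use one of two partial orders on cells:
\begin{itemize}
\item the \emph{merit order}: $(u,g)\sqsupseteq(v,g')$ if $u=v$ and $g\ge g'$;
\item the \emph{disclosure order}: $(u,g)\sqsupseteq(v,g')$ if $u\supseteq v$ and $g\ge g'$.
\end{itemize}
A set $A$ of cells is \emph{upward closed} if $a\sqsupseteq b$ and $b\in A$ imply $a\in A$.

\begin{definition}[Concealment-proofness]
A mechanism is \emph{concealment-proof} if, after any history, no student of a group $u$ gains by reporting a group $v\subseteq u$, $v\in U$, together with any preference list. Her priorities and grades are unaffected by the report.
\end{definition}

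In Algorithm~\ref{alg:claims} each school records a \emph{claim} $d_{ab}\ge0$ of each cell $a$ on each other cell $b$, initially zero. Its \emph{claim graph} has a claim arc $a\to b$ when $d_{ab}>0$, and an order arc $a\to b$ when $a\sqsupseteq b$ and $a\ne b$. Parallel arcs are allowed.

\begin{algorithm}[htb]
\caption{One Year of Claims Deferred Acceptance}\label{alg:claims}
\begin{algorithmic}[1]
\STATE At each school, let the \emph{tier} $\lambda(a)$ be the largest number of claim arcs on a path starting at $a$.
\STATE Let $\rhd$ order the students by decreasing tier, and by priority within a tier.
\STATE Run student-proposing DA with the choice functions $G(\cdot,\rhd)$.
\STATE At each school, find $\tau$ as in Lemma~\ref{lem:transfer} and set $d\leftarrow d+\tau$.
\WHILE{some claim graph has a directed cycle}
\STATE Subtract the smallest claim on the cycle from all its claim arcs.
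\ENDWHILE
\end{algorithmic}
\end{algorithm}

Every cycle contains a claim arc, and each cancellation removes one. So there are at most $N^2$ cancellations per school, and the graph is acyclic at the start of each year. Given the entitlements, $\tau$ is found by linear programming. A school with no claims uses smart reserves with its original priorities.

\begin{theorem}\label{thm:claims}
For any policies and either order, Claims DA is proper and strategy-proof, and each matching is stable for that year's choice functions. At every school, every upward closed set $A$ of cells satisfies
\[
w^T(A)\le(N-|A|)\sum_{a\in A}\max_{t\le T}y_a^t\le qN^2/4\qquad\text{for all }T\ge1.
\]
If all schools use the disclosure order, the mechanism is concealment-proof.
\end{theorem}

\begin{proof}
The tiers satisfy $\lambda(a)>\lambda(b)$ if $d_{ab}>0$, and $\lambda(a)\ge\lambda(b)$ if $a\sqsupseteq b$.

\textbf{Yearly properties.} Within a group, $\rhd$ agrees with the priority order. The claims follow from Lemma~\ref{lem:greedy}, Fact~\ref{fact:DA} and~\eqref{eq:pool}.

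\textbf{Claims stay small.} If $\tau_{ab}>0$ in year $t$, a member of $b$ precedes a member of $a$. Then $\lambda(b)\ge\lambda(a)$, so $d_{ab}$ was zero before the update. Afterwards it is at most $\tau_{ab}\le y_a^t$. Hence $d_{ab}\le\max_{t\le T}y_a^t$ at the end of year $T$.

\textbf{Claims cover shortfalls.} For an upward closed set $A$ we maintain
\[
w(A)\le\sum_{a\in A,\ b\notin A}(d_{ab}-d_{ba}).
\]
Both sides start at zero. By Lemma~\ref{lem:transfer}(a), adding $y-x$ to $w$ and $\tau$ to $d$ changes them equally. A cycle enters $A$ as often as it leaves, and no order arc enters $A$. A cancellation therefore reduces at least as many entering claims as leaving claims, and does not lower the right side. The stated bound follows, using $y_a^t\le q$ for its last inequality.

\textbf{Concealment.} Let $\tilde s$ denote student $s$ with a smaller set of types, and suppose that $\tilde s$ obtains $c$ with some list. By strategy-proofness, $\tilde s$ also obtains $c$ by listing only $c$. It suffices to show that $s$ obtains $c$ by listing only $c$, since her truthful list then does at least as well.

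Suppose instead that this report gives a matching $\nu$ in which $s$ is unmatched. By stability, $Y=\nu(c)$ has $q$ members and is chosen from $Y+s$. So for every $s'\in Y$, either $f(Y-s'+s)<f(Y)$, or these values are equal and $s'\rhd s$. Now $\tilde s$ is eligible for a subset of the seats of $s$, so $f(Y-s'+\tilde s)\le f(Y-s'+s)$. Her tier is no higher, so everyone who precedes $s$ precedes $\tilde s$. Thus $Y$ is also chosen from $Y+\tilde s$. It follows that $\nu$ is stable in the market in which $\tilde s$ lists only $c$. It leaves her unmatched while DA matches her, contradicting Fact~\ref{fact:DA}.
\end{proof}

Under the merit order, the cells of one group with grade at least $g$ form an upward closed set. So does the set of all cells outside that group. Up to a constant independent of $T$, each group therefore receives the same number of seats as under the policy, and at least as many above every grade. For $\ell=1$ the theorem gives a bound suited to small groups: no group is behind by more than $k-1$ times its own largest yearly entitlement.

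Under the disclosure order, the theorem protects the students who have all the types in $R$, for every $R\subseteq\Theta$. It need not protect a set defined by the absence of a type. This limitation cannot be removed.

\begin{theorem}\label{thm:conceal}
Let $A\subseteq U$ contain a group $v$ but not some group $u\supsetneq v$ of $U$. At a school with no reserves and the fractional balanced policy, every deterministic, proper, concealment-proof mechanism has $w^T(A)\ge qT/2$ for all $T$ on some sequence of cohorts.
\end{theorem}

\begin{proof}
After any history, consider $q+1$ students of group $u$ and $q+1$ lower-priority students of group $v$, all listing only this school. Some student $s$ of group $u$ would be rejected. Present instead the cohort in which $s$ belongs to $v$. By concealment-proofness she is still rejected. She has the highest priority in $v$, so $x_v=0$, whereas $y_v\ge q/2$. No other group of $A$ is present. Repeat this every year.
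\end{proof}

\section{General Constraints}

We finally ask what can replace the ranked quotas. Let $\mathcal F\subseteq\mathbb Z_{\ge0}^U$ be finite, nonempty and closed under decreasing coordinates. At a school with constraint $\mathcal F$, a set of students is \emph{feasible} if its vector of group counts lies in $\mathcal F$. The admissible classes for $X$ are now its maximal feasible subsets, and $q$ is the largest size of a feasible set. Properness and policies are defined as before. Call $\mathcal F$ \emph{matroidal} if the feasible subsets of every $X$ are the independent sets of a matroid.

\begin{theorem}\label{thm:matroid}
Theorem~\ref{thm:upper} remains true if some or all schools have matroidal constraints, given by feasibility oracles. If $\mathcal F$ is not matroidal, there are deterministic policies for a school with constraint $\mathcal F$ and a one-seat school, and a cohort repeated each year, for which every proper mechanism has some shortfall of at least $T/(3k)$ after $T$ years.
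\end{theorem}

\begin{proof}
\textbf{Matroidal constraints.} Here $G$ is the matroid greedy algorithm. It rejects a student exactly when her predecessors span her, so it is substitutable. It selects as many students as the rank of $X$, so it is size monotone. The rest of the proofs of Lemma~\ref{lem:transfer} and Theorems~\ref{thm:choice} and~\ref{thm:upper} uses only that admissible classes are matroid bases of size at most $q$ and that members of a group are interchangeable.

\textbf{Other constraints.} A nonempty downward-closed family is a matroid if augmentation holds for all members $I,J$ with $|I\setminus J|=1$ and $|J\setminus I|=2$~\cite[Theorem~39.1]{Sc}. Hence there are a set $K$ and further students $z,s,s'$ such that $K+z$ and $K+s+s'$ are feasible, while $K+z+s$ and $K+z+s'$ are not. In particular, $z$ and $s$ belong to different groups.

Let $c$ have constraint $\mathcal F$ and rank $s$ last. Let $e$ have one seat and rank $s$ above $s'$. The students in $K+z$ list only $c$, student $s$ lists $c,e$, and student $s'$ lists $e,c$. The policy of $c$ selects $K+z$ from $K+z+s$, and $K+s+s'$ from $K+z+s+s'$. The policy of $e$ follows priority.

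Give the group $u_0$ of $s$ weight $\omega_{u_0}=2$ and all other groups weight $3$. A student has the weight of her group. We show that $\Psi=\sum_u\omega_uw_{c,u}+w_{e,u_0}$ rises by at least one each year.
\begin{itemize}
\item If $s$ is assigned to $c$, then $e$ admits $s'$, as its policy does, and the pool of $c$ is $K+z+s$. Some member of $K+z$ is rejected, and by properness she is not in $u_0$. The class weighs at most $\omega(K)+2$, while the policy's class weighs $\omega(K)+3$.
\item If $s$ is assigned to $e$, then $e$ again agrees with its policy, and the pool of $c$ is $K+z+s+s'$. The class is a strict subset of $K+z+s'$, so it weighs at most $\omega(K+s')+1$. The policy's class weighs $\omega(K+s')+2$.
\item If $s$ is unassigned, then $e$ admits $s'$, who by properness is not in $u_0$. So $w_{e,u_0}$ rises by one. The pool of $c$ is $K+z+s$, and its class is contained in the policy's class $K+z$.
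\end{itemize}
Thus $\Psi\ge T$ after $T$ years. Its coefficients are positive and sum to $3k$, which proves the claim.
\end{proof}

\section{Conclusion}

When seats are counted across cohorts, an admissions policy need not be substitutable to be implemented by deferred acceptance. For fractional balanced representation, a ledger at each school attains the best worst-case guarantee of any proper mechanism.

The guarantees are cumulative and refer to the pools that actually arise. In a given year, comparisons across groups follow the announced choice function and may differ from the policy. The lower bounds in Theorems~\ref{thm:lower} and~\ref{thm:cube} use many small schools, and the optimal constant for a fixed number of schools remains open. So do the best dependence on the number of grades and the incentives of students who can apply in several years.

\end{document}
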